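# Optimal additive learning of spatially correlated patterns in Hopfield networks and Dense Associative Memories

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Marzo and Iannelli found, by a signal to noise analysis, that a Hebbian memory stores fewer patterns when these are configurations of an Ising chain, although such patterns carry less information. We determine how far this can be improved by additive rules, in which each pattern adds an arbitrary function of itself to the couplings. We fix the interaction order $p\ge2$, exclude self-couplings, and let the rule know the inverse temperature $\beta$ of the data. For a periodic chain of $N$ spins, the largest number of patterns at which a given one is a fixed point with probability tending to one is
$$(1+o(1))\,\cosh(2\beta)\,\frac{N^{p-1}}{2\,(p-1)!\,\ln N}.$$
An explicit Hamiltonian attains this value and no additive rule, local or not, exceeds it. We also find the optimal signal to noise line. On $d$-dimensional tori above the critical temperature the same results hold, with $\cosh 2\beta$ replaced by the inverse of the mean conditional variance of a spin, provided that asymmetric couplings and a fixed $2d$-body field are allowed.

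## I. Introduction

The Hopfield Neural Network (HNN) [1] learns by addition: each pattern is seen once and contributes its own term to the couplings. With the Hebbian choice of this term and independent unbiased bits, $N$ neurons retrieve about $0.14N$ patterns with a few errors [2]. A given pattern is an exact fixed point up to $N/(2\ln N)$ patterns [3]. Dense Associative Memories (DAMs) use $p$-body couplings and raise the scale from $N$ to $N^{p-1}$ [4].

Neighbouring bits of real data are correlated. Löwe [5] proved that the Hebbian HNN keeps the order of its capacity when each pattern is a Markov chain. De Marzo and Iannelli [6] drew patterns from an Ising chain and computed the critical load by a signal to noise analysis, for $p=2$ and for odd $p$. They found that it falls as $\beta$ grows. They called this apparently paradoxical, since the patterns contain less information, and proposed two-dimensional Ising patterns as the next case to study.

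Correlations can help when the couplings are optimized over the whole data set. Monasson [7] predicted this analytically for weak correlations, and it is seen numerically for trained networks [7, 8]. Among additive rules, the covariance rule with a suitable threshold profits from biased independent bits [9], and it is optimal in signal to noise ratio among local rules [10]. Related centred rules appear in [11, 12]. Our construction borrows this idea, with the conditional mean of a bit in place of its mean. The recent analyses [13] concern Hebbian couplings and correlations between different patterns. We know of no earlier bound for Ising patterns that covers all additive rules.

Here we solve the optimization over all such rules, for every fixed $p$. For $p=2$ and small tolerance, the load found in [6] is the uncorrelated one *divided* by $\cosh2\beta$. We show that the best additive rule *multiplies* it by $\cosh 2\beta$. The main difficulty is the matching lower bound on the error probability. It assumes no locality, symmetry or boundedness of the rule, so the noise need not be close to Gaussian and errors at different neurons need not be close to independent.

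The material is organized in four parts.

- Sec. II defines additive rules and bounds their signal to noise ratio.
- Sec. III gives the optimal HNN for the chain and its phase boundary.
- Sec. IV treats every $p$ and every dimension, and states the three theorems.
- Sec. V concludes. The longer proofs are in the Appendices.

## II. Signal to noise technique for additive rules

The patterns $\xi^1,\dots,\xi^K\in\{\pm1\}^N$ are independent samples of the nearest-neighbour Ising model
$$P(\xi)\propto\exp\Big(\beta\sum_{\{j,k\}:\,j\sim k}\xi_j\xi_k\Big)$$
on the $d$-dimensional torus of side $N^{1/d}$. **Throughout, $d$, $p\ge 2$ and $0\le\beta<\beta_d$ are fixed**, where $\beta_d$ is the critical point of $\mathbb Z^d$. For the chain $\beta_1=\infty$. We write $\|\cdot\|_q$ for the norm of $L^q(P)$, with $\|\cdot\|=\|\cdot\|_2$, and we put $n=K-1$.

Given the other spins $\xi_{-i}$, the spin $\xi_i$ takes each value with probability at least a constant $\pi_0>0$. Its conditional mean, prediction error, conditional variance and mean conditional variance are
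$$m_i=\tanh\Big(\beta\sum_{j\sim i}\xi_j\Big),\qquad \eta_i=\xi_i-m_i,\qquad V_i=1-m_i^2,\qquad R=\mathbb E V_i .$$
Let $\partial_i f=\frac12(f|_{\xi_i=1}-f|_{\xi_i=-1})$. Then $\xi_i\eta_i=|\eta_i|\in[2\pi_0,2]$ and
$$\mathbb E[\eta_i\mid\xi_{-i}]=0,\qquad \mathbb E[\eta_i^2\mid\xi_{-i}]=\mathbb E\big[|\eta_i|\mid\xi_{-i}\big]=V_i,\qquad \mathbb E[\eta_if]=\mathbb E[V_i\,\partial_if].\tag{1}$$

Let $\mathcal P_i$ be the space of multilinear polynomials of degree at most $p-1$ in the spins other than $i$. These are the fields that couplings of up to $p$ bodies can exert on neuron $i$. The dimension of $\mathcal P_i$ is
$$D=(1+O(1/N))\,N^{p-1}/(p-1)!.$$
An **additive rule** is a choice of local fields
$$h_i(\sigma)=b_i(\sigma)+\sum_{\mu=1}^K\phi_i^{\xi^\mu}(\sigma),\tag{2}$$
where $\xi\mapsto\phi_i^\xi\in\mathcal P_i$ is an arbitrary map. The fixed field $b_i$ is a polynomial in $\sigma_{-i}$ of degree at most $\max(p-1,2d-1)$, which allows $b_i=m_i$. Both may depend on $N$, $K$ and $\beta$. If $p\ge2d$, and so always for the chain, Eq. (2) is a pure $p$-body network. The Hebbian rules of [6] are additive. The pseudo-inverse and Storkey rules [14] are not.

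The dynamics is $\sigma_i\mapsto\operatorname{sign}h_i(\sigma)$. An error at site $i$ is the event
$$\mathcal E_i=\{\xi_i^1h_i(\xi^1)\le0\},$$
and $\xi^1$ is *stable* if no $\mathcal E_i$ occurs. The criterion of [6], with tolerance $\tau$, asks for a positive mean of $\xi_i^1h_i(\xi^1)$ and for
$$\mathcal N:=\frac{\operatorname{Var}[\xi^1_ih_i(\xi^1)]}{(\mathbb E[\xi^1_ih_i(\xi^1)])^2}\le\tau.\tag{3}$$

Our main tool is the reproducing (Christoffel–Darboux) kernel of $\mathcal P_i$. For a weight $w\in\{1,V_i/R\}$, take a basis $f_1,\dots,f_D$ of $\mathcal P_i$ that is orthonormal in $L^2(wP)$, and set
$$k^w(\xi,\sigma)=\sum_l f_l(\xi)f_l(\sigma),\qquad \Lambda^w(\xi)=k^w(\xi,\xi).$$
The kernel does not depend on the basis. For $f\in\mathcal P_i$,
$$\mathbb E_\xi[w(\xi)k^w(\xi,\sigma)f(\xi)]=f(\sigma),\qquad f(\sigma)^2\le\Lambda^1(\sigma)\|f\|^2.\tag{4}$$
Appendix A shows that its diagonal is nearly constant:
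$$\|\Lambda^w/D-1\|_q=O(N^{-1/2})\quad\text{for every fixed }q.\tag{5}$$

We can now bound $\mathcal N$ for all rules at once. Suppose that $K/D\to a\in(0,\infty)$. In terms of the load $\alpha=K/N^{p-1}$ of [6], $a=(p-1)!\,\alpha$. Expanding the square gives
$$\frac{\mathcal N}{1+\mathcal N}=\min_{t}\mathbb E\big(\xi_i^1-t\,h_i(\xi^1)\big)^2.\tag{6}$$
Multiples of additive rules are additive, so it suffices to bound the mean square error at $t=1$.

By changing $b_i$ we may assume that $\mathbb E_\xi\phi_i^\xi=0$. Put $s(\xi)=\phi_i^\xi(\xi)$. Independence of the patterns and Eq. (4) give
$$\mathbb E(\xi^1_i-h_i(\xi^1))^2=\mathbb E(\xi_i-b_i-s)^2+n\,\mathbb E_\xi\|\phi_i^\xi\|^2\ \ge\ \mathbb E\Big[(\xi_i-b_i-s)^2+\frac{n s^2}{\Lambda^1}\Big].$$
Given $\xi_{-i}$, the variances of $\xi_i-b_i-s$ and of $s$ are $V_i(1-\partial_is)^2$ and $V_i(\partial_is)^2$. Minimizing over the value of $\partial_is$ and using Eq. (5), we obtain for every additive rule
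$$\frac{\mathcal N}{1+\mathcal N}\ \ge\ \mathbb E\Big[V_i\,\frac{n}{n+\Lambda^1}\Big]=\frac{Ra}{1+a}+o(1).\tag{7}$$

## III. Hopfield Neural Network with the optimal rule

Take $d=1$ and $T=\tanh2\beta$. The conditional mean is now linear, $m_i=\frac T2(\xi_{i-1}+\xi_{i+1})$, and
$$R=\mathbb E[\xi_i\eta_i]=1-T\,\mathbb E[\xi_1\xi_2]\ \longrightarrow\ 1-T\tanh\beta=\frac1{\cosh2\beta}.$$
A fixed ferromagnetic coupling can therefore supply the predictable part of each bit, and only the prediction errors have to be learned. For $p=2$ we take $h_i=\sum_{j\ne i}J_{ij}\sigma_j$ with
$$J_{ij}=\frac T2\quad\text{if }j\sim i,\qquad J_{ij}=\frac{\kappa}{RN}\sum_{\mu=1}^K\eta_i^\mu\eta_j^\mu\quad\text{otherwise},\tag{8}$$
where $\eta^\mu=\eta(\xi^\mu)$ and $\kappa>0$ is a constant.

This rule has $b_i=m_i$. Appendix B shows that its increments satisfy
$$\mathbb E_\xi\phi_i^\xi(\sigma)=0,\qquad \phi_i^\xi(\xi)=\kappa\,\eta_i(\xi)\rho_1(\xi),\qquad \mathbb E_\xi\big[\phi_i^\xi(\sigma)^2\big]=\frac{\kappa^2R}{D}\rho_2(\sigma),\tag{9}$$
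where $\|\rho_1-1\|_q+\|\rho_2-1\|_q=O(N^{-1/2})$ for every fixed $q$.

For $\kappa=1$, the fixed field $m_i$ and the recalled error $\eta_i$ add up to $\xi_i$. The signal is close to $1$ whatever the neighbours are, while the noise has variance close to $Ra$. For general $\kappa$, Eq. (9) gives
$$\mathbb E(\xi_i^1-h_i(\xi^1))^2=R(1-\kappa)^2+\kappa^2Ra+o(1).\tag{10}$$
At $\kappa=1/(1+a)$ this equals the bound (7). The best line that an additive rule can reach under criterion (3) is therefore
$$\alpha^*(\beta)=\frac{\tau\cosh2\beta}{1+\tau-\tau\cosh2\beta},\tag{11}$$
with $\alpha^*=\infty$ when the denominator is not positive.

As $\tau\to0$ this is asymptotic to $\tau\cosh2\beta$, while the Hebbian line of [6] is asymptotic to $\tau/\cosh2\beta$. At their value $\tau=0.14$ and $\beta=1$, Eq. (11) gives about $0.86$. Their line, computed at the end of an open chain, gives about $0.04$.

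The divergence of Eq. (11) also shows a weakness of criterion (3): at large $\beta$ the neighbours alone predict a bit well enough to pass it. We therefore turn to the actual probability of error.

## IV. Dense Associative Memories with the optimal rule

On the chain, Eq. (8) extends to every $p$, odd or even. We take $h_i=-\partial_iH$ with
$$H(\sigma)=-\frac T2\sum_j\sigma_j\sigma_{j+1}-\frac{\kappa}{R^{p-1}D}\sum_{\mu=1}^K\sum_S\prod_{j\in S}\eta_j^\mu\sigma_j,\tag{12}$$
where $S$ runs over the sets of $p$ sites of which no two are adjacent. Eq. (9) holds for this rule too (Appendix B).

For $d\ge2$ the conditional mean is not linear, and we give up the symmetry of the couplings. Let $k_i$ be the kernel of weight $V_i/R$ and $\Lambda_i$ its diagonal. In any dimension we take
$$b_i=m_i,\qquad \phi_i^\xi(\sigma)=\frac\kappa D\,\eta_i(\xi)\,k_i(\xi,\sigma).\tag{13}$$
Eqs. (1), (4) and (5) give Eq. (9) with $\rho_1=\rho_2=\Lambda_i/D$. Eq. (10) used only $b_i=m_i$ and Eq. (9), so together with Eqs. (6) and (7) it proves the first result.

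**Theorem 1 (signal to noise ratio).** *Let $\beta<\beta_d$ and $K/D\to a\in(0,\infty)$. The infimum of $\mathcal N$ over additive rules with positive mean signal is*
$$\frac{Ra}{1+a-Ra}+o(1).$$
*It is attained asymptotically by rule (13), and for $d=1$ by rule (12), with $\kappa=1/(1+a)$.*

Small error probabilities are governed by the parameter
$$\lambda=\frac{D}{nR}.$$

**Theorem 2 (error per bit).** *Let $\beta<\beta_d$, $\delta\in(0,1)$ and $A>0$. There is $c>0$ such that, for large $N$ and $1\le\lambda\le A\ln N$:*

1. *Rule (13), and for $d=1$ rule (12), with $\kappa=1$, have $P(\mathcal E_i)\le e^{-(1-\delta)\lambda/2}$ at every site.*
2. *Every additive rule has $P(\mathcal E_i)\ge c\,e^{-(1+\delta)\lambda/2}$ at every site.*

**Theorem 3 (capacity).** *Let $\beta<\beta_d$, $\delta\in(0,1)$ and*
$$K_*=\frac{N^{p-1}}{2\,(p-1)!\,R\,\ln N}.$$

1. *If $K\le(1-\delta)K_*$, the rules of Theorem 2(1) make $\xi^1$ stable with probability tending to one.*
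2. *There is $c>0$ such that, for large $N$ and $K\ge(1+\delta)K_*$, every additive rule leaves $\xi^1$ unstable with probability at least $c$.*

The first parts are proved in Appendix B and the second parts in Appendix C. Since $R<1$ for $\beta>0$, spatial correlation raises the optimal additive capacity in every dimension. For the chain the gain is $1/R\to\cosh2\beta$, whatever the value of $p$.

The idea of the lower bound is that an additive rule cannot distinguish one stored pattern from a slight bias of all the others. We tilt the law of the other $K-1$ patterns along the kernel so that they cancel the signal of $\xi^1$. This costs only about $\lambda/2$ in relative entropy, whatever the rule.

The Hamiltonian (12) also corrects errors. Let $\kappa=1$ and $K=o(D)$, which includes $K\le K_*$. Obtain $\sigma$ by flipping each bit of $\xi=\xi^1$ independently with probability $\nu$, where $4(p-1)\nu<1-T$. By Eqs. (B1) and (B2) below, up to a term that vanishes in probability,
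$$\xi_ih_i(\sigma)=1+\xi_i\big(m_i(\sigma)-m_i(\xi)\big)-|\eta_i|\big(1-(1-2\nu)^{p-1}\big).$$
This is at least $1-T-4(p-1)\nu>0$ unless both neighbours of $i$ were flipped. One parallel update therefore reduces the error rate from $\nu$ to at most $\nu^2+o(1)$.

## V. Conclusions

The loss of capacity reported in [6] comes from the Hebbian choice of increments. With the same architecture and the same one-pass storage, correlations along a chain multiply the capacity by $\cosh2\beta$, and no additive rule does better. The gain is set by the variance of a spin given all the others, rather than by the entropy of the patterns. With the extra fixed field, this also covers the two-dimensional patterns proposed in [6], throughout the high-temperature phase.

Our theorems concern the fields at a given stored pattern, for a known $\beta$. They do not give the retrieval threshold of the iterated dynamics at load proportional to $N^{p-1}$. For $d\ge2$ the lower bounds apply in particular to symmetric couplings and to pure $p$-body networks with $p<2d$, but we do not know whether they are attained there. The case $\beta\ge\beta_d$ also remains open.

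## Appendix A: Polynomials of Ising spins

The only non-elementary input is the Poincaré inequality
$$\operatorname{Var}f\le C\sum_j\|\partial_jf\|^2\qquad\text{for all }f,\tag{A1}$$
with $C$ independent of $N$. Theorem 1.1 of [15] gives a log-Sobolev inequality, and hence (A1), for a ferromagnetic Ising model on any finite graph. Its constant depends only on $\beta$, the maximal degree and the susceptibility $\max_j\sum_k\mathbb E[\xi_j\xi_k]$. For $\beta<\beta_d$ the susceptibility is bounded uniformly in $N$, by sharpness of the transition [16], whose finite-size criterion applies on all large tori.

Moment bounds for polynomials of weakly dependent spins are well studied [17]. We prove the form that we need.

**Lemma A.** *Let $f,f_1,\dots,f_N$ have degree at most $r$, with $f_j$ not depending on $\xi_j$. With constants that depend on $r$ but not on $N$:*

(a) $\sum_j\|\partial_jf\|^2\le C\|f\|^2$.

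(b) $\|f\|_q\le C_q\|f\|$ *for every $q<\infty$. Consequently $\|f\|\le C\|f\|_1$ and $P(|f|\ge\|f\|/2)\ge c_0>0$.*

(c) $\|\sum_j\eta_jf_j\|^2\le C\sum_j\|f_j\|^2$.

*Proof.* (a) Divide the sites into $2d+1$ classes, none of which contains two neighbours. Condition on the spins outside a class $\mathcal C$. The $\eta_j$ with $j\in\mathcal C$ become independent and centred, and $f=\sum_S\hat f_S\prod_{j\in S}\eta_j$ over $S\subset\mathcal C$ with $|S|\le r$. With conditional expectations,
$$\sum_{j\in\mathcal C}V_j\,\mathbb E(\partial_jf)^2=\sum_S|S|\,\hat f_S^2\prod_{j\in S}V_j\le r\,\mathbb Ef^2.$$
Use $V_j\ge2\pi_0$, average, and sum over the classes.

(b) We prove the case $q=4$ by induction on $r$. Let $f_\pm=f|_{\xi_j=\pm1}$. Then $\partial_j(f^2)=(f_++f_-)\partial_jf$ and $(f_++f_-)^2\le(2/\pi_0)\,\mathbb E[f^2\mid\xi_{-j}]$. Apply (A1) to $f^2$, then Cauchy–Schwarz, the induction hypothesis for $\partial_jf$, and (a):
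$$\|f\|_4^4\le\|f\|^4+C\|f\|_4^2\sum_j\|\partial_jf\|_4^2\le\|f\|^4+C'\|f\|_4^2\,\|f\|^2 .$$
Hence $\|f\|_4\le C\|f\|$. Applying this to $f^2,f^4,\dots$ gives every $q$. The two consequences follow from the Hölder and Paley–Zygmund inequalities.

(c) The polynomial $F=\sum_j\eta_jf_j$ has bounded degree. By Eq. (1) and (a),
$$\|F\|^2=\sum_j\mathbb E[V_jf_j\,\partial_jF]\le C\|F\|\Big(\sum_j\|f_j\|^2\Big)^{1/2}.\qquad\square$$

**Proof of Eq. (5).** Fix $j\ne i$. The members of $\mathcal P_i$ that do not involve $\xi_j$ form a subspace of codimension $O(D/N)$. Choose the orthonormal basis by extending a basis of this subspace. Then only $O(D/N)$ terms of $\Lambda^w=\sum_lf_l^2$ depend on $\xi_j$. The weight is bounded above and below, so Lemma A gives $\|\partial_j(f_l^2)\|\le C$.

Thus $\|\partial_j\Lambda^w\|\le CD/N$, and (A1) gives $\operatorname{Var}\Lambda^w\le CD^2/N$. Since $\mathbb Ew=1$ and $\mathbb E[w\Lambda^w]=D$, we also have $|\mathbb E\Lambda^w-D|\le CD/\sqrt N$. This proves the case $q=2$. Lemma A(b), applied to the polynomial $\Lambda^w/D-1$, gives the rest. $\square$

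## Appendix B: Detailed computations for the optimal rules

### 1. Proof of Eq. (9) for the chain

We may take $\kappa=1$. Put $r=p-1$, and write $\eta_S$ and $\sigma_S$ for products over $S$. Rule (12) has
$$\phi_i^\xi(\sigma)=\frac{\eta_i}{R^rD}\sum_S\eta_S\sigma_S,$$
where $S$ runs over the $r$-sets such that $S\cup\{i\}$ consists of $p$ pairwise non-adjacent sites. Only the factor $\eta_i$ depends on $\xi_i$, so the mean vanishes. The excluded $r$-tuples number $O(N^{r-1})$, so uniformly in $\xi$ and $\sigma$,
$$\phi_i^\xi(\sigma)=\eta_i(\xi)\Big[\Big(\frac{\eta(\xi)\cdot\sigma}{RN}\Big)^r+O(1/N)\Big].\tag{B1}$$

For the second moment consider $\mathbb E[\eta_i^2\eta_S\eta_{S'}]$. It vanishes unless every point of $S$ is within distance one of $S'$, and conversely. Otherwise some $\eta_j$ is the only factor that depends on $\xi_j$. Each $S$ therefore has $O(1)$ partners $S'$. In particular, the sets $S$ for which two points of $S\cup\{i\}$ are at distance less than $4$ contribute $O(N^{r-1})$ in total.

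For any other $S$, the partners are obtained by replacing each $j\in S$ with some $j'\in\{j-1,j,j+1\}$, and all these choices are admissible. The factors $\eta_i^2$ and $\eta_j\eta_{j'}$ are even in the spins, so they are functions of disjoint bounded sets of bonds $\xi_l\xi_{l+1}$. The bonds are i.i.d. signs of mean $\tanh\beta$, conditioned to have product one. Any bounded number of them are therefore independent up to an error exponentially small in $N$.

By Eq. (1), $\sum_{j'}\mathbb E[\eta_j\eta_{j'}]\sigma_{j'}=R\,\eta_j(\sigma)$. Hence, up to that error,
$$\sum_{S'}\sigma_S\sigma_{S'}\,\mathbb E[\eta_i^2\eta_S\eta_{S'}]=R\prod_{j\in S}R\,\sigma_j\eta_j(\sigma).$$
Put $\rho(\sigma)=\eta(\sigma)\cdot\sigma/(RN)$. Summing over $S$ gives, uniformly in $\sigma$,
$$\mathbb E_\xi\big[\phi_i^\xi(\sigma)^2\big]=\frac RD\big[\rho(\sigma)^r+O(1/N)\big].\tag{B2}$$
The quadratic polynomial $\rho$ is bounded, has mean $1$, and has variance $O(1/N)$ by (A1). Lemma A(b) now gives Eq. (9). $\square$

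### 2. Proof of Theorems 2(1) and 3(1)

Assume only that $\lambda\ge1$, and put $\lambda'=\min(\lambda,A\ln N)$. Call a quantity *negligible* if it is smaller than every inverse power of $N$.

Outside an event of negligible probability, $\rho_1(\xi^1)$ and $\rho_2(\xi^1)$ are within $N^{-1/4}$ of $1$. Condition on such a $\xi^1$. By Eq. (9),
$$\xi_i^1h_i(\xi^1)=1+o(1)+\sum_{\mu\ge2}X_\mu,$$
where the $X_\mu$ are i.i.d. and centred, with total variance at most $(1+o(1))/\lambda'$.

Each $X_\mu$ is a polynomial of bounded degree in $\xi^\mu$, so $\|X_\mu\|_q\le C_qD^{-1/2}$. Set $X_\mu$ to zero when $|X_\mu|>D^{-1/3}$. Since $n\le D/R$, this changes the sum with negligible probability, and changes its mean negligibly. Bernstein's inequality and $\lambda'D^{-1/3}\to0$ give
$$P(\mathcal E_i)\le e^{-(1-o(1))\lambda'/2}+\text{negligible}.$$
This proves Theorem 2(1).

If $K\le(1-\delta)K_*$, take $A=3$. Then $\lambda'\ge(2+\delta)\ln N$ for large $N$, and a union bound over the sites proves Theorem 3(1). $\square$

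## Appendix C: Detailed computations for the lower bounds

Fix $A>0$ and an auxiliary $\epsilon\in(0,1/2)$. Assume that $\lambda\le A\ln N$, so that $n\ge D/(A\ln N)\to\infty$.

We use two small parameters, first $\zeta$ and then $\gamma$, and finally take $N$ large. The constants $C,c,c_0,c_1,\dots$ depend only on $d,p,\beta,A,\epsilon$. In particular, they do not depend on $\zeta$, $\gamma$ or the rule. The constant $c_0$ is that of Lemma A(b) for degree $\max(p-1,2d-1)$.

In Steps 1–4 the site $i$ is fixed. We mostly omit it and write $\xi=(y,x)$, with $y=\xi_i$ and $x=\xi_{-i}$.

### 1. Normalizing a rule with few errors

**Lemma C.** *For every sufficiently small $\zeta>0$ there is $\gamma\in(0,\pi_0\zeta/4)$ with the following property for large $N$. Suppose that $P(\mathcal E_i)\le\gamma$. After multiplying $h$ by a positive number, there are a set $B$ of patterns, increments $\psi^\xi\in\mathcal P_i$ and a fixed field $\bar b$ of the allowed degree, such that*
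$$h=\bar b+\sum_\mu\psi^{\xi^\mu}$$
*whenever no stored pattern lies in $B$. Moreover, with $u(\xi)=y\,(\bar b(x)+\psi^\xi(x))$,*
$$nP(B)\le\zeta,\qquad \mathbb E_\xi\psi^\xi=0,\qquad n\,\mathbb E_\xi\|\psi^\xi\|^2\le\zeta,\tag{C1}$$
$$P(u\ge1/2)\ge c_1,\qquad \|\bar b\|\le C\sqrt{\ln N}.\tag{C2}$$

*Proof.* **Choice of scale.** Let $\Sigma(x)=b(x)+\sum_{\mu\ge2}\phi^{\xi^\mu}(x)$. Consider the open interval
$$I(x)=\big(-\phi^{(1,x)}(x),\,-\phi^{(-1,x)}(x)\big),$$
and let $\ell(x)$ be its length, which is zero if it is empty. If $\Sigma(x)\notin I(x)$, one of the two values of $y$ produces an error. Hence $\theta(x)=P(\Sigma(x)\notin I(x))$ satisfies $\mathbb E\theta\le\gamma/\pi_0$.

In particular $P(\ell=0)<1/2$. A $(1-c_0/2)$-quantile of $\ell$ is thus positive, and we rescale $h$ to make it $1$:
$$P(\ell\le1)\ge1-c_0/2,\qquad P(\ell\ge1)\ge c_0/2.$$

**The increments are small.** Fix an integer $r\ge2$ and let $\theta_0=\frac12(8r^2)^{-r}$. Call $x$ *good* if $\ell(x)\le1$ and $\theta(x)\le\theta_0$. For small $\gamma$, the good $x$ have probability at least $1-3c_0/4$.

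Fix a good $x$ and let $X=\phi^{\xi'}(x)-\phi^{\xi''}(x)$, with $\xi',\xi''$ independent patterns. A sum of $n$ independent copies of $X$ is the difference of two independent copies of $\Sigma(x)$. By symmetry it is at least $1$ with probability at most $\theta_0$.

Let $\bar X$ be a sum of $n'=\lfloor n/r\rfloor$ copies. Splitting the full sum into $r$ such blocks and a symmetric remainder gives $\frac12P(\bar X\ge1/r)^r\le\theta_0$. Therefore $P(|\bar X|\ge1/r)\le1/(4r^2)$, and for $0\le t\le1$,
$$(\mathbb E\cos tX)^{n'}=\mathbb E\cos t\bar X\ge1-r^{-2}.$$
Since $\mathbb E\cos tX$ is the squared modulus of a characteristic function, it lies in $[0,1]$. It follows that $n'(1-\mathbb E\cos tX)\le2r^{-2}$. Integrating over $t$ and using $1-\sin z/z\ge c\min(1,z^2)$, we get
$$n\,\mathbb E\min(1,X^2)\le C/r.$$

For any $f\in\mathcal P_i$, Lemma A(b) shows that with probability at least $c_0/4$ the point $x$ is good and $|f(x)|\ge\|f\|/2$. Averaging the last display over good $x$ therefore gives
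$$n\,\mathbb E\min\big(1,\|\phi^{\xi'}-\phi^{\xi''}\|^2\big)\le C/r.$$
Choose $r$ so that $C/r\le\zeta$, and fix a value $\xi^0$ of $\xi''$ for which the bound still holds. Define
$$B=\{\xi:\|\phi^\xi-\phi^{\xi^0}\|>1\},\qquad \bar\phi=\mathbb E_\xi\big[(\phi^\xi-\phi^{\xi^0})\mathbf 1_{\xi\notin B}\big],$$
$$\psi^\xi=(\phi^\xi-\phi^{\xi^0})\mathbf 1_{\xi\notin B}-\bar\phi,\qquad \bar b=b+K(\phi^{\xi^0}+\bar\phi).$$
The representation of $h$ and (C1) follow.

**Proof of (C2).** If $\ell(x)\ge1$ and $(\pm1,x)\notin B$, then $u(1,x)+u(-1,x)=\ell(x)\ge1$. Since $P(B)\to0$, we get $P(u\ge1/2)\ge\pi_0c_0/4=:c_1$.

Let $Z=\sum_{\mu\ge2}\psi^{\xi^\mu}(x)$. By (C1), Markov's inequality and Eq. (5), all of the following hold with probability at least $1-C\zeta-o(1)>1-c_0$:

- $\Sigma(x)\in I(x)$;
- none of $(\pm1,x),\xi^2,\dots,\xi^K$ lies in $B$;
- $|Z|\le1$, $\ n\|\psi^{(\pm1,x)}\|^2\le1$ and $\Lambda^1(x)\le2D$.

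On this event $\bar b(x)+Z$ lies between the two numbers $-\psi^{(\pm1,x)}(x)$. By Eq. (4), $|\bar b(x)|\le1+\sqrt{2D/n}\le C\sqrt{\ln N}$. The event meets $\{|\bar b|\ge\|\bar b\|/2\}$ by Lemma A(b), which gives the bound on $\|\bar b\|$. $\square$

### 2. A positive fraction of the patterns is vulnerable

Assume the conclusion of Lemma C. Suppose also that a function $\omega(\xi)\in\{0,1\}$ satisfies
$$P(\omega=0)\le\zeta,\qquad \omega(\xi)=1\ \Rightarrow\ P(\mathcal E_i\mid\xi^1=\xi)\le\tfrac14,\qquad |\mathbb E[\omega\eta\bar b]|\le\zeta.\tag{C3}$$
Steps 4 and 5 use two different choices of $\omega$.

Let $v(x)=n\,\mathbb E_{\xi'}[\psi^{\xi'}(x)^2]$ be the conditional variance of $Z$, so that $\mathbb Ev\le\zeta$. If $\omega(\xi)=1$ and $\xi\notin B$, then $u(\xi)\ge-2\sqrt{v(x)}$. Otherwise Chebyshev's inequality would give a conditional error probability of at least $\frac34-\zeta$.

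On $B$ we have $|u|=|\bar b-\bar\phi|$, with $\|\bar\phi\|\le1$. So $\mathbb E[|u|\mathbf 1_B]=o(1)$ by Cauchy–Schwarz, (C1) and (C2). The negative part of $u$ thus satisfies
$$\mathbb E[\omega u_-]\le2\sqrt\zeta+o(1).$$

With the kernel $k=k_i$ of weight $V/R$, define
$$g_x(\xi')=\omega(\xi')\,\eta(\xi')\,k(x',x),\qquad \Delta(x)=\frac1R\,\mathbb E_{\xi'}\big[g_x(\xi')\,\psi^{\xi'}(x)\big].$$
The function $\Delta$ is a polynomial in $x$ of degree at most $2(p-1)$. Averaging over $x$ first and using the reproducing property (4), we obtain the key identity
$$\mathbb E[V\Delta]=\mathbb E_\xi\big[\omega(\xi)\eta(\xi)\psi^\xi(x)\big]=\mathbb E\big[\omega|\eta|u\big]-\mathbb E[\omega\eta\bar b].\tag{C4}$$

Put $M=\mathbb E|\eta\Delta|$ and $U=\mathbb E[\omega|\eta|u_+]$. By (C2) and (C3), $U\ge\pi_0c_1/2$. By Eqs. (1) and (C4),
$$M\ge\mathbb E[V\Delta]\ge U-6\sqrt\zeta.$$
For small $\zeta$ this gives $U\le(1+\epsilon)M$, and in particular $M\ge\pi_0c_1/3$.

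The variable
$$Y=|\eta|\,\big((1+2\epsilon)|\Delta|-\omega u_+\big)$$
therefore has mean at least $\epsilon M$. By Lemma A(b), $\|Y_+\|\le4\|\Delta\|\le C\|\Delta\|_1\le CM$. Cauchy–Schwarz then gives $P(Y\ge\epsilon M/2)\ge c$.

Remove from this event the patterns with $\omega=0$, with $\xi\in B$, with $v>\sqrt\zeta$, or with $\Lambda_i>(1+\epsilon)D$. They have total probability at most $\zeta+\sqrt\zeta+o(1)$. We are left with a set $W_i$, disjoint from $B$, such that $P(W_i)\ge c_3$ and
$$(1+2\epsilon)|\Delta(x)|\ge u(\xi)+c_2,\qquad v(x)\le\sqrt\zeta,\qquad \Lambda_i(x)\le(1+\epsilon)D\qquad\text{on }W_i.\tag{C5}$$

### 3. Tilting the other patterns

Condition on $\xi^1=\xi\in W_i$. We use a change of measure, as in Cramér's lower bound for large deviations.

By Eqs. (1) and (4), $\|g_x\|^2\le R\Lambda_i(x)$. By Lemma A(b), $\|g_x\|_q\le2\|k(\cdot,x)\|_q\le C_q\sqrt D$. Hence the truncation $\tilde g=g_x\mathbf 1\{|g_x|\le D^{2/3}\}$ has $\|\tilde g-g_x\|$ negligible. Set
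$$G=-y\,\operatorname{sign}\Delta(x)\;\frac{1+2\epsilon}{nR}\,(\tilde g-\mathbb E\tilde g).$$
Then
$$\mathbb EG=0,\qquad \|G\|_\infty\le4\lambda D^{-1/3}=o(1),\qquad n\|G\|^2\le(1+2\epsilon)^3\lambda.$$
Let $\tilde P$ be the law of $\xi^2,\dots,\xi^K$ with density $L=\prod_{\mu\ge2}(1+G(\xi^\mu))$.

Under $\tilde P$, the mean of $yZ$ is
$$yn\,\mathbb E_{\xi'}\big[G(\xi')\psi^{\xi'}(x)\big]=-(1+2\epsilon)|\Delta(x)|+o(1)\le-u(\xi)-c_2/2,$$
and its variance is at most $2v(x)\le2\sqrt\zeta$. With $\tilde P$-probability at least $1-2\zeta$ no pattern lies in $B$, and then $yh=u+yZ$. For small $\zeta$, Chebyshev's inequality gives
$$\tilde P(\mathcal E_i)\ge1-2\zeta-8\sqrt\zeta/c_2^2\ge\tfrac34 .$$

Under $\tilde P$, the variable $\ln L$ has mean $(\frac12+o(1))\,n\|G\|^2$ and variance at most $2n\|G\|^2$. So $\tilde P(\ln L\le\Theta)\ge\frac34$, where
$$\Theta=(1+2\epsilon)^4\lambda/2+C.$$
Combining the two bounds,
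$$\mathbb E\big[L\,\mathbf 1\{\mathcal E_i,\ L\le e^\Theta\}\ \big|\ \xi^1=\xi\big]\ge\tfrac12\qquad\text{for }\xi\in W_i.\tag{C6}$$

### 4. Proof of Theorem 2(2)

If $P(\mathcal E_i)>\gamma$ there is nothing to prove. Otherwise apply Lemma C. Let $\omega=1$ when both patterns $(\pm1,x)$ have conditional error probability at most $\frac14$.

Then $P(\omega=0)\le4\gamma/\pi_0\le\zeta$. Also $\mathbb E[\omega\eta\bar b]=0$, because $\omega$ does not depend on $y$. So (C3) holds, and (C6) gives
$$P(\mathcal E_i)\ge\tfrac12c_3\,e^{-\Theta}.$$
Choosing $\epsilon$ with $(1+2\epsilon)^4\le1+\delta$ completes the proof. $\square$

### 5. Proof of Theorem 3(2)

Now $\lambda\le(2+o(1))\ln N/(1+\delta)$. Take $A=2$, and $\epsilon$ so small that $e^\Theta\le N^{1-\delta'}$ for some $\delta'>0$ and all large $N$. We may assume that $P(\bigcup_i\mathcal E_i)\le\gamma$. Lemma C then applies at every site, and rescaling each $h_i$ separately does not change the events $\mathcal E_i$.

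**Many vulnerable sites.** This time we use the same $\omega$ at all sites. Let $\omega(\xi)=1$ when $P(\bigcup_i\mathcal E_i\mid\xi^1=\xi)\le\frac14$. The first two conditions of (C3) hold at every site. For suitable signs, Lemma A(c) and (C2) give
$$\sum_i\big|\mathbb E[\omega\eta_i\bar b_i]\big|\le\Big\|\sum_i\pm\eta_i\bar b_i\Big\|\le C\sqrt{N\ln N}.$$
The third condition therefore holds at $N/2$ or more sites, and at each of them $P(W_i)\ge c_3$. It follows that, with probability at least $c_3/4$, the pattern $\xi^1$ lies in $W_i$ for at least $c_3N/4$ sites.

Condition on such a $\xi^1$. For these sites let $G_i$ and $L_i$ be as in Step 3.

**The tilts are nearly orthogonal.** Since $\omega$ is common to all sites, Lemma A(c) and (C5) give, for real numbers $t_i$,
$$\Big\|\sum_it_i\,\omega\,\eta_i\,k_i(\cdot,\xi^1)\Big\|^2\le\Big\|\sum_it_i\,\eta_i\,k_i(\cdot,\xi^1)\Big\|^2\le CD\sum_it_i^2 .$$
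Truncation changes each function negligibly, and centring does not increase the norm. Hence the matrix $\Gamma_{ij}=n\,\mathbb E[G_iG_j]$ has operator norm at most $CD/n\le C\ln N$.

Each row of $\Gamma$ then has at most $C\ln^2N$ entries larger than $1$. A greedy selection yields a set $\mathcal I$ of at least $cN/\ln^2N$ sites with $\Gamma_{ij}\le1$ for distinct $i,j\in\mathcal I$. For such a pair,
$$\mathbb E[L_iL_j]=(1+\Gamma_{ij}/n)^n\le e .$$

**Second moment.** Let
$$Q=\sum_{i\in\mathcal I}L_i\,\mathbf 1\{\mathcal E_i,\ L_i\le e^\Theta\}.$$
By (C6), $\mathbb EQ\ge|\mathcal I|/2$. On the other hand,
$$\mathbb EQ^2\le|\mathcal I|\,e^\Theta+e\,|\mathcal I|^2=(e+o(1))\,|\mathcal I|^2.$$
So the conditional probability that $Q>0$ is at least $(\mathbb EQ)^2/\mathbb EQ^2\ge1/12$, and $Q>0$ implies that $\xi^1$ is unstable.

Every additive rule therefore leaves $\xi^1$ unstable with probability at least $\min(\gamma,c_3/48)$. $\square$
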